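# Learn from Recoveries: Near-Optimal Structure Learning from a Single SIS Epidemic

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Susceptible-Infected-Susceptible (SIS) model, a disease circulates on a contact graph whose $n$ vertices can be infected repeatedly. If the graph is unknown, how long must one watch the epidemic to recover it? The best guarantee so far, due to Elahi, Mürmann and Thiran, assumes stationary data and, on graphs of bounded degree, applies only to trajectories of length exponential in $n$. In this work, we reduce the dependence on $n$ to a logarithm and remove the stationarity assumption.

We propose a pairwise test that needs no model parameters. Let $p$ and $q$ be the infection and recovery probabilities, with $q$ fixed. On every graph and from every initial state, with high probability the test reports no false edge. It finds each edge once an endpoint has been infected in $O(p^{-2}(1-p)^{-d/(1+q)}\log(n/p))$ rounds, where $d$ is the *smaller* of the two endpoint degrees.

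We then prove a lower bound for all estimators. On expanding graphs of maximum degree $\Delta$, with $C/\Delta\le p\le1/\sqrt\Delta$, the optimal observation time is $\Theta(p^{-2}e^{p\Delta/(1+q)}\log n)$, and our test attains it. For larger $p\le1/2$, the two exponents agree up to a factor $1+O(p)$.

## 1. Introduction

Interventions against an epidemic on a network, such as targeted vaccination, are usually computed from the contact graph. Often that graph is unavailable, and one has only a record of who was ill at each time. Elahi et al. (2025) formalized this situation for the discrete-time SIS model. They first learn the graph from the infection states and then vaccinate so as to lower its spectral radius. Every round spent on the first step delays the second, so the central quantity is the length of trajectory needed for learning. This paper bounds that length from both sides.

**Motivating Example.** Suppose the residents of a care home are tested weekly for a recurring infection. Two residents may often be ill together without ever meeting, because they share contacts. However, whether an ill resident recovers in a given week is, in the SIS model, a fresh coin toss. One week later, the outcome can have affected only that resident and their direct contacts. The test records therefore already contain many small randomized trials, and our algorithm extracts them.

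**Structure Learning.** When vertices are infected only once, the graph is learned from many independent cascades, and the number required has been studied by Netrapalli & Sanghavi (2012) and Abrahao et al. (2013). For SIS dynamics, Barbillon et al. (2020) give a likelihood-based method without a recovery guarantee. Prasse & Van Mieghem (2018) prove that maximum-likelihood reconstruction is NP-hard in a sampled-time model.

The closest work is Theorem 3.1 of Elahi et al. (2025). Their algorithm, `SISLearn`, conditions on the joint state of a candidate neighborhood. Its guarantee requires stationarity, many visits to specified configurations of every vertex subset, and knowledge of the infection probability and maximum degree. Sridhar & Ghosh (2026) describe this theorem as the best known for exact recovery. They show that, in continuous time, vertices of polynomially large degree can be identified much sooner. Like them, we state a guarantee in terms of how often a vertex has been infected. Malizia et al. (2026) show that methods based on unconditional pairwise dependence eventually report false edges.

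**Learning from Dynamics.** Bresler et al. (2014) learned Ising models from Glauber dynamics without any mixing assumption, by testing each pair over short time windows. We borrow this principle, which has also been developed by Gaitonde et al. (2024), Shen et al. (2026) and Tirukkonda & Dasarathy (2026). Katselis et al. (2016) and Linkerhägner et al. (2026) treat Bernoulli autoregressive and Hawkes processes. These results do not cover the SIS model, in which updates are simultaneous, mixing can be exponentially slow, and a susceptible vertex with no infected neighbor is frozen.

**Original Contributions.**

- We give a pairwise test whose null distribution is unaffected by the rest of the graph, and prove a logarithmic learning guarantee for every graph and initial state (Section 3).
- We bound the total observation time, with no hypothesis on the data, for expanding graphs and for subcritical epidemics with restarts (Section 4.1).
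- We prove a lower bound for all estimators. It shows that the factors $\log n$ and $p^{-2}$ are necessary, as is the exponential dependence on $p\Delta$ with leading constant $1/(1+q)$ (Sections 4.2 and 4.3).

## 2. Problem Formulation

We use the model of Elahi et al. (2025), and abbreviate $p=p_{\rm inf}\in(0,1)$ and $q=p_{\rm rec}\in(0,1)$. Logarithms are natural.

**SIS Infection Model.** Let $\mathcal G=(V,E)$ be a simple undirected graph on $n\ge2$ vertices. Vertex $j$ has neighborhood $\mathcal N(j)$ and degree $d_j\le\Delta$. The adjacency matrix is $\mathbf A$, with spectral radius $\rho(\mathcal G)$.

The state in round $t$ is $Y^{(t)}\in\{0,1\}^V$, where $1$ means infected. We write $N_j^{(t)}=\sum_{u\in\mathcal N(j)}Y_u^{(t)}$, and $\mathcal F_t$ for the history up to round $t$. Given $\mathcal F_t$ with $Y^{(t)}\ne0$, the coordinates of $Y^{(t+1)}$ are independent, with the following laws.

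| State of $j$ in round $t$ | Probability that $Y_j^{(t+1)}=0$ |
|---|---|
| infected | $q$ |
| susceptible | $(1-p)^{N_j^{(t)}}$ |

**Extinction and Restarts.** The *absorbing* process stays in the all-zero state forever. In the *restarting* process, called $\Psi$ by Elahi et al., the all-zero state is followed by a state in which each vertex is infected independently with probability $p_{\rm init}\in(0,1]$. We denote both processes by $Y$, and our results apply to both unless stated otherwise.

**Learning Problem.** The learner sees $\mathcal D=(Y^{(0)},\dots,Y^{(T)})$ and outputs an edge set $E_{\mathcal D}$. If neither $i$ nor $j$ is ever infected, the likelihood of $\mathcal D$ does not depend on whether $\{i,j\}\in E$. A guarantee for all graphs and initial states must therefore involve how much infection a pair has seen. We measure this by the *activity*
$$A_{ij}=\big|\{0\le t\le T: Y_i^{(t)}=1\text{ or }Y_j^{(t)}=1\}\big|.$$

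## 3. Learning the Graph

In this section the initial state is arbitrary. The idea is that a vertex is more likely to avoid infection just after one of its neighbors has recovered. Omitted proofs are in Appendix A.

### 3.1 Escapes and Witnesses

Vertex $j$ *escapes* in round $t$ if $Y_j^{(t)}=0$ and either $Y_j^{(t+1)}=0$ or $Y^{(t)}=0$. The second alternative keeps a restart from counting as a transmission. The indicator $\chi_j^{(t)}$ of an escape satisfies, in every state,
$$\mathbb P(\chi_j^{(t)}=1\mid\mathcal F_t)=(1-Y_j^{(t)})(1-p)^{N_j^{(t)}}.\tag{1}$$

For $i\ne j$, round $t\ge1$ is a *witness for $(i,j)$* if $Y_i^{(t-1)}=1$ and $j$ escapes in round $t$. Let $w_{ij}^{(t)}=Y_i^{(t-1)}\chi_j^{(t)}$ be the indicator of this event. At each witness we record whether $i$ has just recovered, that is, whether $Y_i^{(t)}=0$.

**Information in a Witness.** As in a case-control study, we select rounds by their outcome and look back at the exposure. The recorded bit has a law that depends on the graph only through the pair itself.

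**Lemma 3.1.** *Let $\mathcal H_t=\sigma(\mathcal F_t,\chi_j^{(t)})$. Set $q_{ij}=q$ if $\{i,j\}\notin E$, and $q_{ij}=q/(1-p(1-q))$ otherwise. Then, for all $t\ge1$,*
$$\mathbb P(w_{ij}^{(t)}=1,\ Y_i^{(t)}=0\mid\mathcal H_{t-1})=q_{ij}\,\mathbb P(w_{ij}^{(t)}=1\mid\mathcal H_{t-1}).$$

For an edge, $q_{ij}-q\ge g:=pq(1-q)$, whatever the degrees are.

**Supply of Witnesses.** The degrees matter only for how often witnesses occur. If many neighbors of $j$ are infected now, many will have recovered in the next round. So in one of two consecutive rounds, the expected infected fraction is at most $1/(1+q)$. This leads to the following bound.

**Lemma 3.2.** *Let $\{i,j\}\in E$ and $d=\min\{d_i,d_j\}$. Suppose $i$ or $j$ is infected in round $s$. Given $\mathcal F_s$, the probability that one of the rounds $s+1,\dots,s+4$ is a witness for $(i,j)$ or for $(j,i)$ is at least*
$$\pi_d:=q^2(1-q)^4(1-p)^{(d-1)/(1+q)}.$$

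### 3.2 Estimation of Recovery Frequencies

Let $W_{ij}=\sum_{t=1}^{T-1}w_{ij}^{(t)}$ and $I_i=\sum_{t=1}^{T}Y_i^{(t-1)}$, so that $I_i\ge W_{ij}$. When these counts are positive, define
$$\hat q_{ij}=\frac1{W_{ij}}\sum_{t=1}^{T-1}w_{ij}^{(t)}(1-Y_i^{(t)}),\qquad \hat q_i=\frac1{I_i}\sum_{t=1}^{T}Y_i^{(t-1)}(1-Y_i^{(t)}).$$
For $\zeta\in(0,1)$, let $r(w)=\sqrt{\log(3nw/\zeta)/w}$. This function is decreasing on $[1,\infty)$.

**Lemma 3.3.** *With probability at least $1-\zeta/2$, for all $T$ and all $i\ne j$ with $W_{ij}\ge1$,*
$$|\hat q_{ij}-q_{ij}|<r(W_{ij})\quad\text{and}\quad|\hat q_i-q|<r(W_{ij}).$$

### 3.3 Learning Algorithm and Guarantee

Algorithm 1 compares the two frequencies. It runs in time $O(n^2T)$ and does not use $p$, $q$ or $\Delta$.

> **Algorithm 1: `WitnessLearn`**
>
> **Input:** vertex set $V$, data $\mathcal D$, error probability $\zeta$.
>
> 1. Set $E_{\mathcal D}\leftarrow\emptyset$.
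> 2. For each ordered pair $i\ne j$ with $W_{ij}\ge1$: if $\hat q_{ij}-\hat q_i>2r(W_{ij})$, add $\{i,j\}$ to $E_{\mathcal D}$.
> 3. Return $E_{\mathcal D}$.

**Theorem 3.1 (Learning Guarantee).** *Let the graph and initial state be arbitrary, and define*
$$m(d)=\frac{2100}{q^4(1-q)^6}\cdot\frac{1}{p^2(1-p)^{(d-1)/(1+q)}}\cdot\log\frac{n}{pq(1-q)\zeta}.$$
*With probability at least $1-\zeta$, the output of Algorithm 1 satisfies the following for all $T$ simultaneously:*

1. *$E_{\mathcal D}\subseteq E$.*
2. *$E_{\mathcal D}$ contains every edge $\{i,j\}$ with $A_{ij}\ge m(\min\{d_i,d_j\})$.*

*In particular, $E_{\mathcal D}=E$ once every edge has an endpoint that has been infected in $m(\Delta)$ rounds.*

**Remark 3.1.** Theorem 3.1 of Elahi et al. (2025) requires, besides stationarity, that various joint configurations each be observed at least
$$\frac{32}{(1-\theta)^2\,p^2(1-p)^{2(\Delta-1)}}\log\frac{2^n}{\zeta}$$
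times. Here $\theta$ is the largest total variation distance between two rows of the transition matrix.

This coefficient is exponentially close to one. If only $v$ is infected, every vertex outside $\mathcal N(v)\cup\{v\}$ is susceptible in the next round. From the all-infected state, the same event has probability at most $q^{n-\Delta-1}$. Hence $1-\theta\le q^{n-\Delta-1}$, and their hypothesis forces $T\ge q^{-2(n-\Delta-1)}$. For fixed $p,q,\Delta,\zeta$, our theorem thus replaces $e^{\Omega(n)}$ by $O(\log n)$. This compares the guarantees, not the empirical performance of the algorithms.

**Remark 3.2.** Because only the smaller degree enters, an edge between a hub and a vertex of low degree is cheap to learn, however large the hub. For the absorbing process, the decision on $\{i,j\}$ uses only the time series of $i$ and $j$. The guarantee therefore holds for all observed pairs even if every other vertex is hidden.

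## 4. Observation Time

We now turn from activity to the total number of rounds. From here on, each vertex is initially infected independently with probability $p_{\rm init}$, and
$$\beta:=\min\{p_{\rm init},(1-q)/2\}.$$
Constants in asymptotic notation depend only on $q$ and $p_{\rm init}$.

### 4.1 Upper Bound

The expected number of vertices that receive a transmission from an infected set $S$ is
$$\Phi(S)=\sum_{u\in V}\big(1-(1-p)^{|\mathcal N(u)\cap S|}\big).$$

**Definition 4.1.** For an integer $k\ge1$, the graph is *$k$-spreading* if $\Phi(S)\ge3|S|/(1-q)$ whenever $|S|\le k$.

A large minimum degree or a spectral gap implies this property.

**Lemma 4.1.** *If $\mathcal G$ has minimum degree $\delta$, then $\Phi(S)\ge\delta|S|/(p^{-1}+|S|)$. If $\mathcal G$ is $d$-regular and all eigenvalues of $\mathbf A$ but the largest have modulus at most $\lambda$, then*
$$\Phi(S)\ge|S|\Big(\frac1{pd}+\frac{\lambda^2}{d^2}+\frac{|S|}{n}\Big)^{-1}.$$

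Spreading on sets of logarithmic size keeps every vertex active.

**Lemma 4.2.** *Let $T\ge8\beta^{-1}\log(2n/\zeta)$, and let $\mathcal G$ be $k$-spreading with $k\ge\beta^{-1}\log(4n^2T/\zeta^2)$. With probability at least $1-\zeta$, every vertex is infected in at least $\beta T/8$ of the rounds $1,\dots,T$.*

**Theorem 4.1 (Upper Bound).** *Algorithm 1 returns $E$ with probability at least $1-2\zeta$ in each of the following cases.*

*(a) $T=\lceil8m(\Delta)/\beta\rceil$, and $\mathcal G$ is $k$-spreading for some $k\ge\beta^{-1}\log(4n^2T/\zeta^2)$.*

*(b) The process restarts, $\sigma:=q-p\rho(\mathcal G)>0$, and $T=\big(1+\lceil\sigma^{-1}\log(2n)\rceil\big)\lceil4m(\Delta)/p_{\rm init}\rceil$.*

### 4.2 Lower Bound

Let $\mathcal C$ be the class of graphs on $V$ that have maximum degree at most $\Delta$ and are $\lfloor(1-q)n/8\rfloor$-spreading. The next result shows that even one edge missing from a known graph is hard to locate.

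**Theorem 4.2 (Lower Bound).** *There are constants $B,C$, depending only on $q$ and $p_{\rm init}$, with the following property. Let $p\le1/2$, $p\Delta\ge C$ and $n\ge C\Delta$, and set*
$$T_-=\Big\lfloor\frac{\log n}{512\,p^2}\exp\Big(\frac{p\Delta}{1+q+Bp}\Big)\Big\rfloor.$$
*There is a graph $\mathcal G_0$ such that $\mathcal G_0-f\in\mathcal C$ for each of its edges $f$, and:*

1. *Every estimator that observes $T\le T_-$ rounds fails with probability at least $1/2$ on some $\mathcal G_0-f$. This holds even if it knows $\mathcal G_0$ and all parameters.*
2. *On each $\mathcal G_0-f$, with probability at least $0.9$, every vertex is infected in at least $\beta T_-/8$ of the rounds $1,\dots,T_-$.*

The two parts together show that no algorithm can satisfy Theorem 3.1, with $\zeta=1/4$, for an activity threshold below $\beta T_-/8$.

### 4.3 Combined Upper and Lower Bounds

Let $T^*$ be the least $T$ for which some estimator recovers every graph in $\mathcal C$ with probability at least $2/3$.

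**Corollary 4.1.** *Under the hypotheses of Theorem 4.2, with $C$ large enough,*
$$\Omega\Big(\frac{\log n}{p^2}\exp\frac{p\Delta}{1+q+Bp}\Big)\le T^*\le O\Big(\frac{\log n}{p^2}\exp\frac{p\Delta}{(1+q)(1-p)}\Big),$$
*and Algorithm 1 attains the upper bound. If also $p^2\Delta\le1$, then*
$$T^*=\Theta\big(p^{-2}\,e^{p\Delta/(1+q)}\log n\big).$$

*Proof.* The lower bound is Theorem 4.2. For the upper bound, take $\zeta=1/6$ in Theorem 4.1(a). Since $1/p\le\Delta\le n$, the logarithm in $m(\Delta)$ is $O(\log n)$ and $T=O(\Delta^22^\Delta\log n)$. The required $k$ is then $O(\Delta+\log n)$, which is at most $\lfloor(1-q)n/8\rfloor$ for large $C$. The stated form follows from $-\log(1-p)\le p/(1-p)$. Finally, both exponents equal $p\Delta/(1+q)+O(p^2\Delta)$. ∎

For example, if $p\Delta$ is a sufficiently large constant, the optimal observation time is of order $\Delta^2\log n$.

## 5. Conclusion

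Treating recoveries as randomized trials reduces SIS structure learning to a comparison of two frequencies per pair. The resulting guarantee is logarithmic in $n$ and needs neither stationarity nor mixing. It is optimal up to a constant factor for $C/\Delta\le p\le1/\sqrt\Delta$. The learned graph can be passed directly to the vaccination algorithms of Elahi et al. (2025).

Several questions remain. When $p^2\Delta$ is large, our bounds differ by a factor $e^{O(p^2\Delta)}$. The lower bound does not cover $p\Delta<C$. We have not optimized the numerical constants or the dependence on $q$, and we have not evaluated the algorithm on data.

## Impact Statement

This work is theoretical. It shows that, within the model, two people's infection histories can reveal whether they were in contact. This may help outbreak control, and it is also a reason to treat such histories as sensitive.

## A. Additional Proofs

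### A.1 Concentration Inequality

We use a standard time-uniform form of Hoeffding's inequality.

**Lemma A.1.** *Let $w_t,b_t\in\{0,1\}$ be adapted to a filtration $(\mathcal H_t)$, with $\mathbb E[w_tb_t\mid\mathcal H_{t-1}]=\mu\,\mathbb E[w_t\mid\mathcal H_{t-1}]$ for a constant $\mu\in[0,1]$. Put $W_t=\sum_{s=1}^tw_s$ and $D_t=\sum_{s=1}^tw_s(b_s-\mu)$. With probability at least $1-\zeta/(2n^2)$, we have $|D_t|<W_t\,r(W_t)$ for all $t$ with $W_t\ge1$.*

*Proof.* Given $\mathcal H_{t-1}$ and $w_t=1$, the bit $b_t$ is Bernoulli$(\mu)$. By Hoeffding's lemma, $\exp(aD_t-a^2W_t/8)$ is therefore a nonnegative supermartingale starting at $1$, for every real $a$.

Fix an integer $w\ge1$ and take $a=\pm4r(w)$. If $W_t=w$ and $|D_t|\ge wr(w)$ for some $t$, one of these two supermartingales reaches $e^{2wr(w)^2}=(3nw/\zeta)^2$. By Ville's maximal inequality, this has probability at most $2\zeta^2/(9n^2w^2)$. Sum over $w$, using $\sum_w w^{-2}<2$. ∎

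### A.2 Learning Results

**Proof of Lemma 3.1.** Since $\mathcal F_t\subseteq\mathcal H_t\subseteq\mathcal F_{t+1}$, the family $(\mathcal H_t)$ is a filtration. Both sides of the claim vanish if $Y_i^{(t-1)}=0$, so suppose $Y_i^{(t-1)}=1$.

Then $Y^{(t-1)}\ne0$, and $\chi_j^{(t-1)}$ is a function of $Y^{(t-1)}$ and $Y_j^{(t)}$. Hence, given $\mathcal H_{t-1}$, the variable $Y_i^{(t)}$ equals $0$ with probability $q$ and is independent of $(Y_u^{(t)})_{u\ne i}$. Define
$$\Gamma=\mathbb E\Big[(1-Y_j^{(t)})\prod_{u\in\mathcal N(j)\setminus\{i\}}(1-p)^{Y_u^{(t)}}\ \Big|\ \mathcal H_{t-1}\Big].$$
Conditioning first on $\mathcal F_t$ and using (1), we obtain
$$\begin{aligned}
\mathbb P(w_{ij}^{(t)}=1,\ Y_i^{(t)}=0\mid\mathcal H_{t-1})&=q\,\Gamma,\\
\mathbb P(w_{ij}^{(t)}=1,\ Y_i^{(t)}=1\mid\mathcal H_{t-1})&=(1-q)(1-p)^{\mathbf A_{ij}}\,\Gamma.
\end{aligned}$$
The first expression is $q_{ij}$ times the sum of the two. ∎

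**Proof of Lemma 3.2.** By symmetry, assume $d_j=d$. Let $U=\mathcal N(j)\setminus\{i\}$, so $|U|=d-1$. Write $X_t=\sum_{u\in U}Y_u^{(t)}$ and $\mu_t=\mathbb E[X_{t+1}\mid\mathcal F_t]$.

*Both endpoints infected.* Suppose $Y_i^{(t)}=Y_j^{(t)}=1$. Given $\mathcal F_t$, the variables $Y_i^{(t+1)}$, $Y_j^{(t+1)}$ and $X_{t+1}$ are independent. Restrict to the event that both endpoints recover. Then (1) and Jensen's inequality give
$$\mathbb P(w_{ij}^{(t+1)}=1\mid\mathcal F_t)\ge q^2\,\mathbb E[(1-p)^{X_{t+1}}\mid\mathcal F_t]\ge q^2(1-p)^{\mu_t}.\tag{2}$$

Alternatively, both endpoints stay infected with probability $(1-q)^2$, independently of $X_{t+1}$. On that event (2) applies in round $t+1$. Moreover $\mu_{t+1}\le|U|-qX_{t+1}$, because each infected vertex recovers with probability $q$. A second use of Jensen's inequality gives
$$\mathbb P(w_{ij}^{(t+2)}=1\mid\mathcal F_t)\ge(1-q)^2q^2(1-p)^{|U|-q\mu_t}.$$
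Now $\min\{\mu_t,\,|U|-q\mu_t\}\le|U|/(1+q)$. So round $t+1$ or $t+2$ is a witness with conditional probability at least
$$\pi':=q^2(1-q)^2(1-p)^{(d-1)/(1+q)}.$$

*General case.* Let $u$ be an endpoint infected in round $s$, and let $v$ be the other endpoint. Let $F_1$ be the event that both are infected in round $s+1$ or both are infected in round $s+2$. Let $F_2$ be the event that $F_1$ fails and round $s+1$ is a witness for $(u,v)$.

With probability $(1-q)^2$, vertex $u$ stays infected in rounds $s+1$ and $s+2$. In that case, either $v$ is infected in one of those rounds, or $v$ escapes in round $s+1$. Thus $\mathbb P(F_1\mid\mathcal F_s)+\mathbb P(F_2\mid\mathcal F_s)\ge(1-q)^2$.

On $F_1$, apply the previous case at the first of the two rounds in which both endpoints are infected. The probability of a witness in rounds $s+1,\dots,s+4$ is then at least
$$\pi'\,\mathbb P(F_1\mid\mathcal F_s)+\mathbb P(F_2\mid\mathcal F_s)\ge\pi'(1-q)^2=\pi_d.\qquad∎$$

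**Proof of Lemma 3.3.** For each ordered pair, apply Lemma A.1 with $w_t=w_{ij}^{(t)}$, $b_t=1-Y_i^{(t)}$ and $\mu=q_{ij}$. Its hypothesis is Lemma 3.1. For each vertex, apply it with $w_t=Y_i^{(t-1)}$, the same $b_t$, $\mu=q$ and the filtration $(\mathcal F_t)$. Take a union bound over these $n^2$ sequences, and note that $r(I_i)\le r(W_{ij})$. ∎

**Proof of Theorem 3.1.** Let $L=\log(n/(g\zeta))$ and $w_0=100L/g^2$, so that $m(d)=21w_0/\pi_d$. Since $g<1/4$, we have $L>2$. Therefore
$$\log(3nw_0/\zeta)\le\log300+\log L+2L\le6L,$$
which gives $r(w_0)^2\le6g^2/100<(g/4)^2$.

*Correctness of the test.* Work on the event of Lemma 3.3. A non-edge satisfies $\hat q_{ij}-\hat q_i<2r(W_{ij})$ and is never added. An edge with $W_{ij}\ge w_0$ satisfies
$$\hat q_{ij}-\hat q_i>g-2r(W_{ij})>2r(W_{ij})$$
and is added. It remains to show that sufficient activity implies $W_{ij}+W_{ji}\ge2w_0$.

*Counting witnesses.* Fix an edge $\{i,j\}$ with smaller degree $d$. Call a round active if an endpoint is infected. Let $s_1$ be the first active round, and let $s_{h+1}$ be the first active round at or after $s_h+5$. These are stopping times, possibly infinite.

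Say that trial $h$ succeeds if $s_h=\infty$, or if one of the rounds $s_h+1,\dots,s_h+4$ is a witness in either direction. A trial with $s_h<\infty$ is decided by round $s_h+5\le s_{h+1}$. By Lemma 3.2, each trial succeeds with probability at least $\pi_d$ given the earlier ones.

Take $\ell=\lceil4w_0/\pi_d\rceil$. The number of successes in the first $\ell$ trials stochastically dominates $\mathrm{Bin}(\ell,\pi_d)$. By the Chernoff bound, it is below $2w_0$ with probability at most $e^{-w_0/2}\le\zeta/n^2$. So, with probability at least $1-\zeta/2$, every edge has at least $2w_0$ such successes. This event does not depend on $T$.

Finally, suppose $A_{ij}\ge m(d)$. Then $A_{ij}\ge5\ell+1$. Every active round lies in one of the intervals $[s_h,s_h+4]$, so $s_\ell+5\le s_{\ell+1}\le T$. The successes therefore provide $2w_0$ distinct witness rounds in $\mathcal D$. A union bound with Lemma 3.3 completes the proof. ∎

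### A.3 Upper Bound on the Observation Time

**Proof of Lemma 4.1.** For an integer $N\ge0$ we have $(1-p)^{-N}\ge1+pN$, and hence
$$1-(1-p)^N\ge\frac{pN}{1+pN}.\tag{3}$$
Let $S\ne\emptyset$ and $a_u=|\mathcal N(u)\cap S|$. The first claim follows from (3), $a_u\le|S|$ and $\sum_ua_u\ge\delta|S|$.

For the second, we argue as in Tanner (1984). We have $\sum_ua_u=d|S|$ and
$$\sum_ua_u^2=\|\mathbf A\mathbf 1_S\|^2\le\lambda^2|S|+d^2|S|^2/n.$$
By (3) and Cauchy–Schwarz,
$$\Phi(S)\ge\frac{p(\sum_ua_u)^2}{\sum_ua_u+p\sum_ua_u^2}.$$
Substituting gives the claim. ∎

The discrete-time SIS process need not be monotone in its initial state. Nevertheless, the classical duality for contact processes (see Liggett, 1999) survives as an inequality, which yields the next lemma.

**Lemma A.2.** *Let $\mathcal G$ be $k$-spreading and put $z=1-\beta$. Fix $v\in V$ and $a\in[0,1)$, and let $M_t=\sum_{s=1}^tY_v^{(s)}$. For all $S\subseteq V$ and $t\ge0$,*
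$$h_t(S):=\mathbb E\big[(1-a)^{M_t}\,\mathbf 1\{Y_S^{(t)}=0\}\big]\le(1-a\beta/2)^tz^{|S|}+tz^k.$$

*Proof.* Define a random set $S'$ from $S$ as follows. Retain each vertex of $S$ independently with probability $1-q$. Each retained vertex then marks each of its neighbors independently with probability $p$. Let $S'$ be the set of marked vertices.

Writing $\mathbb P'$ for probability over this construction alone, we have
$$\mathbb P(Y_S^{(t)}=0\mid\mathcal F_{t-1})\le\prod_{u\in S}\big(q+(1-q)(1-p)^{N_u^{(t-1)}}\big)=\mathbb P'(Y_{S'}^{(t-1)}=0).\tag{4}$$
Indeed, each factor is at least both $q$ and $(1-p)^{N_u^{(t-1)}}$, and the product equals $1$ in the all-zero state.

Suppose $|S|\le k$. Given the retained set $R$, the size $|S'|$ is a sum of independent Bernoulli variables with total mean $\Phi(R)\ge3|R|/(1-q)$. Put $y=3\beta/(1-q)\le3/2$. In this range $1-e^{-y}\ge y/2$, so
$$\mathbb Ez^{|S'|}\le\mathbb Ee^{-y|R|}=\big(q+(1-q)e^{-y}\big)^{|S|}\le(1-3\beta/2)^{|S|}\le\big(z(1-\beta/2)\big)^{|S|}.$$
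If $|S|>k$, then $S'$ contains the vertices marked by any fixed $k$-element subset of $S$, so $\mathbb Ez^{|S'|}\le z^k$. Thus, for every $S$,
$$\mathbb Ez^{|S'|}\le\big(z(1-\beta/2)\big)^{|S|}+z^k.\tag{5}$$

We now use induction on $t$. The base case is $h_0(S)=(1-p_{\rm init})^{|S|}\le z^{|S|}$. For the step, write $(1-a)^{Y_v^{(t)}}=1-a+a\mathbf 1\{Y_v^{(t)}=0\}$. By (4),
$$h_t(S)\le(1-a)\,\mathbb Eh_{t-1}(S')+a\,\mathbb Eh_{t-1}\big((S\cup\{v\})'\big).$$
Since $S\cup\{v\}$ is nonempty, the induction hypothesis and (5) bound the right side by
$$(1-a\beta/2)^{t-1}\big[(1-a)z^{|S|}+a(1-\beta/2)z^{|S|}+z^k\big]+(t-1)z^k.$$
This is at most the claimed bound. ∎

**Proof of Lemma 4.2.** Let $L=\log(2n/\zeta)$ and $a=4L/(\beta T)\le1/2$. Then $(1-a)^{-\beta T/8}\le e^{a\beta T/4}=e^L$. Also $(1-a\beta/2)^T\le e^{-2L}$, and $Tz^k\le e^{-2L}$ by the hypothesis on $k$. Markov's inequality and Lemma A.2 with $S=\emptyset$ give
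$$\mathbb P(M_T<\beta T/8)\le e^L\cdot2e^{-2L}=\zeta/n.$$
Take a union bound over $v$. ∎

**Proof of Theorem 4.1.** By Theorem 3.1, it suffices to show that, with probability at least $1-\zeta$, every vertex is infected in at least $m(\Delta)$ rounds. In case (a) this is Lemma 4.2, since $m(\Delta)\ge\log(2n/\zeta)$.

For case (b), note that the absorbing process satisfies
$$\mathbb E[Y^{(t+1)}\mid\mathcal F_t]\le\big((1-q)\mathbf I+p\mathbf A\big)Y^{(t)}$$
entrywise, as in the extinction bound recalled by Elahi et al. (2025). The matrix is nonnegative and has operator norm $1-\sigma$. From any state, the expected number of infected vertices after $h=\lceil\sigma^{-1}\log(2n)\rceil$ rounds is thus at most $n(1-\sigma)^h\le1/2$.

Hence the restarting process reaches zero within $h$ rounds with probability at least $1/2$. In each block of $h+1$ rounds, a given vertex is therefore infected at least once with conditional probability at least $p_{\rm init}/2$. There are $\lceil4m(\Delta)/p_{\rm init}\rceil$ blocks. By the Chernoff bound, fewer than $m(\Delta)$ of them succeed with probability at most $e^{-m(\Delta)/4}\le\zeta/n$. Take a union bound over the vertices. ∎

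### A.4 Lower Bound on the Observation Time

We apply Fano's inequality to single-edge deletions, a standard approach for graphical models (Santhanam & Wainwright, 2012). The main work is to show that escapes are nearly as rare as Lemma 3.2 permits.

We use the following known fact (Cook et al., 2018; Tikhomirov & Youssef, 2019, Theorem A and the note following it).

**Fact A.1.** *There is an absolute constant $C_0$ such that, for all sufficiently large $n$ and all even $d$ with $4\le d\le n/2$, some simple $d$-regular graph on $n$ vertices has all eigenvalues but the largest bounded in modulus by $C_0\sqrt d$.*

**Proof of Theorem 4.2.** Set
$$\gamma=\frac\beta8,\qquad p_0=\frac{\gamma(1-q)}2,\qquad B=\frac1{\gamma p_0},\qquad\eta=\exp\Big(-\frac{p\Delta}{1+q+Bp}\Big),$$
and let $k=\lfloor(1-q)n/8\rfloor$. We choose $C$ large in terms of these constants, which makes $p\Delta$, $\Delta$ and $n/\Delta$ all large. An estimator can ignore data, so we may assume $T=T_-$.

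**Step 1: The graphs.** Let $d$ be the even element of $\{\Delta-1,\Delta\}$, and take $\mathcal G_0$ from Fact A.1. For large $C$,
$$\frac1{pd}+\frac{C_0^2}{d}+\frac kn\le\frac{1-q}4.$$
By Lemma 4.1, $\Phi(S)\ge4|S|/(1-q)$ in $\mathcal G_0$ whenever $|S|\le k$. Deleting an edge lowers $\Phi(S)$ by at most $p$ for each endpoint in $S$, and hence by at most $|S|$. So each $\mathcal G_0-f$ lies in $\mathcal C$, and its degrees lie in $[\Delta-2,\Delta]$.

We have $T\le\Delta^2e^\Delta\log n$ and $\eta^{-1}\ge e^{C/(2+B)}$. For large $C$, it follows that
$$T(1-\beta)^k\le e^{-\Delta},\qquad k\ge\beta^{-1}\log(400n^2T),\qquad T\ge8\beta^{-1}\log(20n).$$
Part 2 of the theorem is now Lemma 4.2 with $\zeta=1/10$.

For Steps 2–4, fix $f=\{i,j\}$. Neighborhoods, probabilities and expectations refer to $\mathcal G_0-f$.

**Step 2: Neighborhoods contain many infected vertices.** Let $v\in V$ and $t\le T$. Apply Lemma A.2 with $a=0$, and average over a uniformly random $S\subseteq\mathcal N(v)$. Since $d_v\ge\Delta/2$,
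$$\mathbb E\,2^{-N_v^{(t)}}\le(1-\beta/2)^{d_v}+e^{-\Delta}\le2e^{-2\gamma\Delta}.$$
By Markov's inequality,
$$\mathbb P(N_v^{(t)}<\gamma\Delta)\le2e^{-\gamma\Delta}.\tag{6}$$

**Step 3: Divergence per round.** Let $P_f$ and $P_0$ be the laws of $\mathcal D$ on $\mathcal G_0-f$ and $\mathcal G_0$. They have the same initial law and the same transitions from zero. From other states, their transitions are product measures that differ only in coordinates $i$ and $j$. By the chain rule,
$$\mathrm{KL}(P_f\|P_0)=\sum_{t=0}^{T-1}\mathbb E\big[\kappa_i^{(t)}+\kappa_j^{(t)}\big],\qquad \kappa_j^{(t)}=Y_i^{(t)}(1-Y_j^{(t)})\,\mathrm{kl}\big(s\,\|\,(1-p)s\big).$$
Here $s=(1-p)^{N_j^{(t)}}$, $\mathrm{kl}$ is the Bernoulli divergence, and $\kappa_i^{(t)}$ is defined symmetrically.

Using $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$ and $p\le1/2$, we get
$$\kappa_j^{(t)}\le\frac{2p^2s}{1-(1-p)s}.$$
This is always at most $2p$. If $N_j^{(t)}\ge\gamma\Delta$, then $pN_j^{(t)}\ge1$ for large $C$, and the denominator is at least $1/2$ by (3). For large $C$ we also have $e^{-\gamma\Delta/2}\le1/\Delta\le p$. Together with (6), these facts give
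$$\mathbb E\kappa_j^{(t)}\le4p^2\Big(\mathbb Ee^{-pN_j^{(t)}}+e^{-\gamma\Delta/2}\Big).\tag{7}$$
Applying (6) once more,
$$\mathbb E\kappa_j^{(t)}\le16p^2e^{-\gamma p\Delta}.\tag{8}$$

We claim that
$$\sum_{t=0}^{T-1}\mathbb E\kappa_j^{(t)}\le1+64\,Tp^2\eta.\tag{9}$$
If $p>p_0$, then $Bp>1/\gamma$, so $e^{-\gamma p\Delta}\le\eta$ and (8) proves the claim.

**Step 4: The sharp exponent.** Now suppose $p\le p_0$. Define
$$X_t=N_j^{(t)}-\frac{d_j}{1+q},\qquad \xi_{t+1}=N_j^{(t+1)}-\mathbb E[N_j^{(t+1)}\mid\mathcal F_t],$$
$$R_t=\sum_{u\in\mathcal N(j)}(1-Y_u^{(t)})\,\mathbb P(Y_u^{(t+1)}=0\mid\mathcal F_t).$$
In every state, including zero, we have $0\le R_t\le\sum_{u\in\mathcal N(j)}(1-p)^{N_u^{(t)}}$ and
$$\mathbb E[N_j^{(t+1)}\mid\mathcal F_t]=d_j-qN_j^{(t)}-R_t.$$
Hence $X_{t+1}=-qX_t-R_t+\xi_{t+1}$. Unrolling this recursion and using $|X_0|\le\Delta$ gives
$$-X_t\le q^t\Delta+U_t-Q_t,\qquad U_t=\sum_{h=0}^{t-1}q^hR_{t-1-h},\quad Q_t=\sum_{h=0}^{t-1}(-q)^h\xi_{t-h}.\tag{10}$$

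Given the past, each $\xi_s$ is a centered sum of at most $\Delta$ independent Bernoulli variables. Applying Hoeffding's lemma round by round yields
$$\mathbb Ee^{-2pQ_t}\le\exp\Big(\frac{p^2\Delta}{2(1-q^2)}\Big).\tag{11}$$

Next let $H=2p\Delta/(1-q)$, which is at most $\gamma\Delta$ because $p\le p_0$. The variable $2pU_t$ is at most a weighted sum of the variables $H(1-p)^{N_u^{(t-1-h)}}$, over $u\in\mathcal N(j)$ and $0\le h<t$. The weights are $(1-q)q^h/\Delta$ and sum to at most one. Put any remaining weight on the constant $0$. Convexity of the exponential and (6) then give
$$\mathbb Ee^{2pU_t}\le\max_{u\in V,\ s\le T}\mathbb E\exp\big(H(1-p)^{N_u^{(s)}}\big)\le\exp\big(He^{-\gamma p\Delta}\big)+2e^{H-\gamma\Delta}\le4,\tag{12}$$
where the last inequality holds because $p\Delta$ is large.

Let $t_0=\lceil\log(p\Delta)/\log(1/q)\rceil$. For $t\ge t_0$ we have $q^tp\Delta\le1$. Also $pd_j\ge p\Delta-1$. Combining (10)–(12) by Cauchy–Schwarz, for $t_0\le t\le T$,
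$$\mathbb Ee^{-pN_j^{(t)}}\le2e^2\exp\Big(-\frac{p\Delta}{1+q}(1-y)\Big),\qquad y=\frac{p}{4(1-q)}\le\frac12.$$
Since $1-y\ge1/(1+2y)$ and $(1+q)(1+2y)\le1+q+Bp$, the right side is at most $2e^2\eta$. Moreover $e^{-\gamma\Delta/2}\le e^{-p\Delta}\le\eta$. By (7),
$$\mathbb E\kappa_j^{(t)}\le4(2e^2+1)p^2\eta\le64p^2\eta\qquad(t_0\le t\le T).$$
By (8), the rounds $t<t_0$ contribute at most $16t_0e^{-\gamma p\Delta}$, which is at most $1$ for large $p\Delta$. This proves (9).

**Step 5: Fano's inequality.** The bound (9) also holds for $i$, so
$$\mathrm{KL}(P_f\|P_0)\le2+128\,Tp^2\eta\le2+\tfrac14\log n.$$
Choose $f$ uniformly among the $nd/2\ge n$ edges of $\mathcal G_0$. The mutual information between $f$ and $\mathcal D$ is at most the average of $\mathrm{KL}(P_f\|P_0)$. By Fano's inequality, any estimator identifies $f$ with probability at most
$$\frac{2+\frac14\log n+\log2}{\log n}\le\frac12$$
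once $\log n\ge12$. Recovering $\mathcal G_0-f$ identifies $f$, so part 1 follows. ∎
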